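# The Radius of Convergence of Structured Secant Methods from the Convex Class in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martinez proved that the structured secant methods from the convex class converge locally and q-superlinearly if the initial Hessian approximation is sufficiently accurate. We study how far this requirement can be relaxed if the radius of convergence is to be independent of the dimension $n$. We assume unit steps, fixed Lipschitz constants, and an initial matrix between $1/K$ and $\Lambda$ times the Hessian at the solution, with $\Lambda$ arbitrary but fixed.

The radius has a positive lower bound independent of $n$ for the whole class if $K<4$, and for DFP if $K<8$. For a constant parameter $\phi$, the worst-case radius is $e^{-\Theta(n)}$ once $K>4/(2-\sqrt{2+\phi})$. This number is about $6.83$ for BFGS and $14.93$ for DFP. If $K\ge10^4$, the same collapse occurs for every rule that selects the parameters in $[0,1]$.

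Both kinds of result apply to nonlinear least squares started from the Gauss-Newton matrix, where the negative examples have large residuals. The exact thresholds are not determined.

**Key words.** secant, quasi-Newton, convex class, radius of convergence, lower bound, least-squares.

## 1. Introduction.

Our purpose is to find the limits of the local convergence theory of Martinez [1988]. His Theorems 3.2 and 4.2 require both the initial point and the initial matrix to be close to their exact values. The second requirement is restrictive: in least squares one normally starts from the Gauss-Newton matrix, whose error need not vanish at the solution.

We show that the initial matrix may underestimate the Hessian by any factor less than four with no dependence of the radius on the dimension. We also show that, beyond a moderate constant factor, the radius is exponentially small in the dimension.

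Martinez obtained a stronger bounded deterioration inequality for BFGS than for the rest of the class. Here the order is reversed. For an underestimate by a factor of seven, DFP has a dimension-free radius and BFGS has an exponentially small one.

### 1.1. The Structured Secant Method.

We minimize $f:\mathbb R^n\to\mathbb R$, where $\nabla^2f(x)=C(x)+S(x)$ and the symmetric matrix $C(x)$ is available. Given $x$ and $B=A+C(x)$, one step is

$$Bs=-\nabla f(x),\qquad x_+=x+s,\qquad y=y^\#+C(x_+)s,\tag{1.1}$$

$$\tilde B=A+C(x_+),\qquad B_+=\tilde B+\Delta(s,y,\tilde B,\phi).\tag{1.2}$$

Here $y^\#$ approximates $S(x_+)s$, and

$$\Delta(s,y,B,\phi)=\frac{yy^T}{y^Ts}-\frac{Bss^TB}{s^TBs}+\phi\,(s^TBs)\,uu^T,\qquad u=\frac y{y^Ts}-\frac{Bs}{s^TBs}.\tag{1.3}$$

This is formula (2.22) of Martinez [1988] with $\bar x=x_+$, the choice made in both of his applications. The convex class is $\phi\in[0,1]$, with BFGS at $\phi=0$ and DFP at $\phi=1$. The unstructured methods correspond to constant $C$ and $y=\nabla f(x_+)-\nabla f(x)$.

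A *method from the convex class* is any rule that selects $\phi_k\in[0,1]$ from the data computed so far. The iteration stops if it reaches a stationary point, and is then regarded as converging to that point.

### 1.2. Standard Assumptions.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Symmetric matrices are compared in the semidefinite order. Let $\Omega$ be the open unit ball and fix $L>0$.

A1: $f\in C^2(\Omega)$, $\nabla f(0)=0$ and $\nabla^2f(0)=I$.

A2: $\|\nabla^2f(x)-I\|\le L\|x\|$ and $\|C(x)-C(0)\|\le L\|x\|$ for $x\in\Omega$.

A3: $\|y^\#-S(0)s\|\le L\max\{\|x\|,\|x_+\|\}\,\|s\|$ for $x,x_+\in\Omega$.

These are the hypotheses of Martinez's Theorem 3.2 after an affine change of variables and a scaling of $f$. The iteration is invariant under both operations. The resulting $L$ depends on his constants but not on $n$.

For fixed $K,\Lambda\ge1$ we admit every symmetric initial matrix with

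$$K^{-1}I\le B_0\le\Lambda I.\tag{1.4}$$

The *radius of convergence* $\epsilon_n(K)$ of a method is the supremum of those $\epsilon\le1$ for which the iterates are well defined and converge to $0$ whenever a problem on $\mathbb R^n$ satisfies A1–A3, $B_0$ satisfies (1.4), and $\|x_0\|<\epsilon$.

### 1.3. Earlier Work on Local Convergence.

Broyden, Dennis and Moré [1973] derived local convergence from bounded deterioration. Dennis and Walker [1981] treated structured updates, and Griewank and Toint [1982] treated the convex class. Martinez [1988] combined the two; see also Dennis, Martinez and Tapia [1989] and Engels and Martinez [1991]. These local convergence theorems assume a small initial matrix error.

Explicit neighborhoods came later. Jin and Mokhtari [2023] require a small error in a weighted Frobenius norm. Rodomanov and Nesterov [2021, 2022] allow a large error, but their initial matrix dominates the Hessian. Results for arbitrary initial matrices, such as that of Jin, Jiang and Mokhtari [2024], use a line search. Our lower bounds concern unit steps only.

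Fletcher [1970] showed that, on a quadratic, the convex class preserves the bounds (1.4). For $K<2$ every step is then a contraction, and a dimension-free radius follows by perturbation. For $K>2$ a step can increase the error. We know of no earlier result that decides whether the radius is dimension-free in this range.

The closest negative results known to us are those of Powell [1986], on unit steps for quadratics in two variables, and those on the loss of superlinear convergence in Hilbert space (see Griewank [1987]). They concern slow convergence, whereas ours concern exponential growth of the error.

We borrow two classical devices. Following the spectral measure of the error goes back to Akaike [1959]; Yang and Yuan [2026] give a recent application to the Barzilai-Borwein method. Krylov spaces of tridiagonal matrices are standard in complexity lower bounds (see Nesterov [2018]).

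### 1.4. Material to Follow.

Section 2 studies the quadratic model. A single resolvent identity gives a Lyapunov function for small $K$ and two exponential lower bounds for larger $K$. Section 3 deduces the following results.

| Method | $\inf_n\epsilon_n(K)>0$ if | $\epsilon_n(K)=e^{-\Theta(n)}$ if |
|---|---|---|
| BFGS | $K<4$ | $K>4+2\sqrt2$ |
| DFP | $K<8$ | $K>8+4\sqrt3$ |
| constant $\phi$ | $K<4$ | $K>4/(2-\sqrt{2+\phi})$ |
| any rule | $K<4$ | $K\ge10^4$ |

The values of $K$ between the two columns remain open. Section 4 applies the results to nonlinear least squares.

## 2. The Quadratic Model.

For $f(x)=\frac12\|x\|^2$, constant $C$ and $y=s$, the iteration becomes the *model iteration*

$$s=-B^{-1}x,\qquad x_+=x+s,\qquad B_+=B+\Delta(s,s,B,\phi).\tag{2.1}$$

It also makes sense in a real Hilbert space. It is homogeneous in $x$, so when studying a single step we take $\|s\|=1$.

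Put $\psi=1-\phi$ and split the space as $\operatorname{span}\{s\}\oplus s^\perp$. Then

$$B=\begin{pmatrix}a&b^T\\ b&D\end{pmatrix},\quad x=-\begin{pmatrix}a\\ b\end{pmatrix},\quad x_+=\begin{pmatrix}1-a\\ -b\end{pmatrix},\quad B_+=\begin{pmatrix}1&0\\0&E\end{pmatrix},\tag{2.2}$$

where $E=D-\psi bb^T/a$.

### 2.1. Known Bounds.

Part (a) below is Fletcher's result. Part (b) is a form of Lemma 2.3 of Martinez [1988], and part (c) is the usual Krylov property.

**PROPOSITION 2.1.** *Let $0<\mu\le1\le\Lambda$, $\mu I\le B\le\Lambda I$ and $\phi\in[0,1]$.*

(a) *We have $\mu I\le B_+\le\Lambda I$.*

(b) *In $\mathbb R^n$, for some $c>0$ depending only on $\mu$ and $\Lambda$,*
$$\|B_+-I\|_F^2\le\|B-I\|_F^2-c\,\|x_+\|^2/\|x\|^2.$$

(c) *Let $H_0=B_0^{-1}$ and $\mathcal K_j=\operatorname{span}\{x_0,H_0x_0,\dots,H_0^{j-1}x_0\}$. Along the model iteration, $x_k$ and the range of $B_k-B_0$ lie in $\mathcal K_{k+1}$, and $s_k\in H_0\mathcal K_{k+1}$.*

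*Proof.* Part (a) follows from $\mu I\le D-bb^T/a\le E\le D\le\Lambda I$.

By convexity it suffices to prove (b) for $\phi=1$ and $\phi=0$. The respective decreases of the squared norm are

$$(1-a)^2+2\|b\|^2\qquad\text{and}\qquad\Big(a-1+\frac{\|b\|^2}a\Big)^2+\frac2a\,b^T\Big(D-\frac{bb^T}a\Big)b.$$

The last term is at least $2(\mu/\Lambda)\|b\|^2$, and $\|b\|^2/a\le(\Lambda/\mu)\|b\|$. So both decreases dominate a fixed multiple of $(1-a)^2+\|b\|^2=\|x_+\|^2$. Since $\|x\|\ge\mu$, (b) follows.

Part (c) follows by induction. The range of $B_{k+1}-B_k$ lies in $\operatorname{span}\{x_k,s_k\}$, and

$$s_k=-H_0\,[\,x_k+(B_k-B_0)s_k\,].\qquad\bullet\tag{2.3}$$

### 2.2. Basic Lemma.

Keep the hypotheses of Proposition 2.1, with $\|s\|=1$. Put $p(z)=\phi+\psi z/a$. The operator $p(B)$ is positive definite, and $s^Tp(B)s=1$. For real $z\notin[\mu,\Lambda]$ define

$$G(z)=s^Tp(B)(z-B)^{-1}s,\qquad F(z)=zG(z),\qquad M(z)=x^T(z-B)^{-1}x.$$

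Define $M_+$ in the same way from $(x_+,B_+)$. Since $z-B$ is definite, $G(z)\ne0$.

**LEMMA 2.2.** *Let $\Pi$ be the orthogonal projection onto $s^\perp$. Then*

$$(z-E)^{-1}b=\frac{\Pi(z-B)^{-1}s}{G(z)}.\tag{2.4}$$

*If also $z\ne0$, then*

$$p(z)M(z)=zF(z)-z-\phi a,\tag{2.5a}$$

$$p(z)M_+(z)=p(z)\frac{(1-a)^2}{z-1}+z-a-\frac z{F(z)},\tag{2.5b}$$

*and for every $d\perp s$,*

$$d^T(z-B_+)^{-1}x_+=\frac{d^T(z-B)^{-1}x}{F(z)}.\tag{2.6}$$

*Proof.* Write $(z-B)^{-1}s=(m,w)$ in the splitting (2.2). Then $b^Tw=(z-a)m-1$ and $(z-D)w=mb$. The identity $B(z-B)^{-1}=z(z-B)^{-1}-I$ gives

$$G(z)=p(z)m-\psi/a,\qquad(z-B)^{-1}x=s-z(m,w).\tag{2.7}$$

Hence $(z-E)w=(m+\psi b^Tw/a)\,b=G(z)b$, which is (2.4). It follows that

$$M=z^2m-z-a,\qquad M_+=\frac{(1-a)^2}{z-1}+\frac{(z-a)m-1}{G}.$$

Multiplying by $p$ and substituting $pm=G+\psi/a$ gives (2.5). Finally, $d^T(z-B)^{-1}x=-z\,d^Tw$, while $d^T(z-B_+)^{-1}x_+=-d^Tw/G$. This proves (2.6). •

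### 2.3. A Lyapunov Function.

Bounded deterioration measures the matrix alone, by a quantity that grows with $n$. We measure the point and the matrix together.

**THEOREM 2.3.** *Consider either of the cases*

(i) $\phi\in[0,1]$, $\ \mu=\frac14$, $\ W(t)=\dfrac1{t-\mu}+\dfrac32t$;

(ii) $\phi=1$, $\ \mu=\frac18$, $\ W(t)=\dfrac1{t-\mu}+\dfrac67t-\dfrac97$.

*Let $V(x,B)=x^TW(B)x$. If $B-\mu I$ is positive definite, then $V(x,B)\ge\frac12\|x\|^2$, and the model step satisfies*

$$V(x_+,B_+)\le V(x,B)-\tfrac1{60}\|s\|^2.\tag{2.8}$$

*Proof.* In both cases $W(t)\ge 1/t+6t/7-9/7>1/2$ for $t>\mu$.

Take $\|s\|=1$. From (2.2),

$$\|x_+\|^2-\|x\|^2=1-2a,\qquad x_+^TB_+x_+-x^TBx\le(1-a)^2-a^3.\tag{2.9}$$

Let $U=-M(\mu)=x^T(B-\mu)^{-1}x$ and $v=-F(\mu)>0$. By (2.5),

$$U_+-U=\frac{(1-a)^2}{1-\mu}+Y,\qquad Y=\frac{\psi a-\mu(v+1/v+2)}{p(\mu)}.\tag{2.10}$$

Jensen's inequality gives $s^T(B-\mu)^{-1}s\ge1/(a-\mu)$. So by (2.7),

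$$v\ge\mu\Big(\frac{p(\mu)}{a-\mu}+\frac\psi a\Big)=\frac\mu{a-\mu}.$$

If $a\le2\mu$, this lower bound is at least $1$, and substituting it in (2.10) gives

$$Y\le-\frac{a^2}{a-\mu}.\tag{2.11}$$

For every $a$ we also have $Y\le(\psi a-4\mu)/p(\mu)$. The derivative of this quotient with respect to $\psi$ is $(a-2\mu)^2/(a\,p(\mu)^2)\ge0$. Therefore

$$Y\le\frac{a(a-4\mu)}\mu\quad\text{for all }\phi\in[0,1],\qquad Y\le-4\mu\quad\text{for }\phi=1.\tag{2.12}$$

It remains to combine (2.9)–(2.12).

*Case (i).* For $\frac14<a\le\frac12$,

$$V_+-V\le\frac{17}6(1-a)^2-\frac{a^2}{a-1/4}-\frac32a^3.$$

On $(\frac14,1)$ the function $(a-\frac14)(1-a)^2/a^2$ is largest at $a=(\sqrt3-1)/2$, where it equals $(6\sqrt3-9)/4<6/17$. Hence $V_+-V\le-\frac32a^3\le-\frac3{128}$.

For $a\ge\frac12$,

$$6(V_+-V)\le-9a^3+41a^2-58a+17=-(9a-5)(a-2)^2-2a-3\le\tfrac98-4.$$

*Case (ii).* Let $h(a)=3-20a+28a^2-12a^3$. It has a local minimum at $5/9$ and a local maximum at $1$. For $a\ge\frac14$,

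$$14(V_+-V)\le h(a)\le\max\{h(\tfrac14),h(1)\}=-\tfrac7{16}.$$

For $a=\frac14-t$ with $0\le t<\frac18$, we have $h(a)=-\frac7{16}+\frac{33}4t+19t^2+12t^3$. Using $1/(1-8t)\ge1+8t$,

$$14(V_+-V)\le h(a)-\frac{112t^2}{1-8t}\le-\frac7{16}+\frac{33}4t-93t^2<-\frac14.$$

Each of the four bounds implies (2.8). •

### 2.4. Growth for a Constant Parameter.

We now construct a spectral measure that one step reproduces, multiplied by a factor greater than one.

**THEOREM 2.4.** *Let $\phi\in[0,1]$ and $K>K_\phi:=4/(2-\sqrt{2+\phi})$. There is $r>1$ with the following property. For every $n$ there are $x_0\ne0$ in $\mathbb R^n$ and $B_0$ with $K^{-1}I\le B_0\le I$ such that the model iteration with $\phi_k\equiv\phi$ satisfies*

$$\|x_k\|=r^k\|x_0\|,\qquad0\le k\le n-1.$$

*Proof. Step 1: parameters.* For $(a,r)$ near $(\frac12,1)$ define $P,Q>0$ by

$$P^2=a+\phi(1-a)^2-\phi ar^2,\qquad Q^2=(1-a)^2(\phi+\psi/a).$$

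Both squares equal $(2-\phi)/4$ at $(\frac12,1)$, and

$$Q^2-P^2=\psi(1-2a)/a+\phi a(r^2-1).$$

The equation

$$Q-P=r-1\tag{2.13}$$

has a continuous solution $a(r)$ with $a(1)=\frac12$. For $\psi>0$ this follows from the implicit function theorem. For $\psi=0$ take $a=(3-r)/(3+r)$, which gives $Q=2r/(3+r)$ and $P=(3-r^2)/(3+r)$.

Put $\ell(\zeta)=P\zeta+Q$. For $r$ near $1$ we have $PQ<r$, so $\ell(\zeta)^2-4r\zeta$ has roots $0<\zeta_-<\zeta_+$. As $r\to1$, the number $1+\zeta_+$ tends to the larger root of $(2-\phi)t^2=16(t-1)$, which is $K_\phi$. Fix $r>1$ so close to $1$ that $1+\zeta_+<K$ and, if $\phi<1$, also $\phi r^2\le1$.

By (2.5), the relation $M_+=r^2M$ for $z>1$ is equivalent to

$$r^2F+\frac1F=1+r^2+\frac{\phi ar^2-a}z+\frac{p(z)(1-a)^2}{z(z-1)}.\tag{2.14}$$

In the variable $\zeta=1/z-1$, the right side is $1+r^2-(1+\zeta)(P^2+Q^2/\zeta)$. By (2.13) this equals $2r-\ell^2/\zeta$.

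*Step 2: the measure.* Let $N(\zeta)=\sqrt{\ell^2-4r\zeta}$ be the branch that is analytic off $[\zeta_-,\zeta_+]$ and positive for $\zeta<\zeta_-$. Then (2.14) is solved by

$$F=-\frac{(\ell+N)^2}{4r^2\zeta}=-\frac{4\zeta}{(\ell-N)^2}.$$

This function has four properties.

- It has a simple pole at $\zeta=0$ with residue $-Q^2/r^2$.
- It is asymptotic to $-1/(P^2\zeta)$ at infinity, because $N\sim-P\zeta$.
- On the upper side of the cut, its imaginary part is $\ell|N|/(2r^2\zeta)>0$.
- It equals $1$ at $\zeta=-1$, where $\ell=r-1$ and $N=r+1$.

By Cauchy's formula, $F=\int(t-\zeta)^{-1}d\xi(t)$ for a positive measure $\xi$ of mass $1/P^2$ with support $\{0\}\cup[\zeta_-,\zeta_+]$. Substitute $\lambda=1/(1+t)$ and set $d\nu=\lambda\,d\xi/p(\lambda)$. The positive measure $\nu$ has infinite support contained in $[1/K,1]$. In the variable $z$,

$$F(z)=z\int\frac{p(\lambda)\,d\nu(\lambda)}{z-\lambda},\qquad\int p\,d\nu=1.\tag{2.15}$$

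*Step 3: consistency.* We claim that $\int d\nu=1$ and $\int\lambda\,d\nu=a$.

If $\phi=0$, the second equality follows from (2.15), and $\int d\nu=a/P^2=1$.

If $\phi=1$, the first equality follows from (2.15). Comparing coefficients of $1/z$ in (2.14) gives $(r^2-1)\int\lambda\,d\nu=(r^2-1)a$, which is the second.

If $0<\phi<1$, let $z_*=-\phi a/\psi<0$ be the zero of $p$. By (2.15), $F(z_*)=\phi\int d\nu$ and $F(z_*)<1$. At $z_*$, equation (2.14) reads $r^2F+1/F=\phi r^2+1/\phi$. Its roots are $\phi$ and $1/(\phi r^2)\ge1$. Thus $F(z_*)=\phi$, so $\int d\nu=1$, and (2.15) gives $\int\lambda\,d\nu=a$.

*Step 4: the orbit.* In $L^2(\nu)$ let $B_0$ be multiplication by $\lambda$, and let $x_0(\lambda)=-\lambda$. Then $s_0\equiv1$ is a unit vector, and the quantities $a$ and $F$ of Lemma 2.2 are those constructed above. Hence $M_1=r^2M_0$ for $z>1$. In other words, the spectral measure of $(B_1,x_1)$ is $r^2$ times that of $(B_0,x_0)$.

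The spectral measure of $(B,x)$ determines $\|s\|$, $a$ and $F$, and therefore determines $M_+$. By homogeneity and induction, $M_k=r^{2k}M_0$. Comparing total masses gives $\|x_k\|=r^k\|x_0\|$ for all $k$.

*Step 5: finite dimension.* Let $\hat H_0$ be the compression of $H_0$ to the $n$-dimensional space $\mathcal K_n$. Then $I\le\hat H_0\le KI$, and $\hat H_0=H_0$ on $\mathcal K_{n-1}$. For $k\le n-2$ the bracket in (2.3) lies in $\mathcal K_{n-1}$. Moreover, the correction $B_{k+1}-B_k$ depends only on $s_k$ and $x_k$. By induction, the iteration in $\mathcal K_n$ started from $(x_0,\hat H_0^{-1})$ takes the same steps $s_0,\dots,s_{n-2}$. •

### 2.5. Growth for the Whole Convex Class.

The preceding example is tuned to $\phi$. For larger $K$, a single matrix defeats every choice of parameters, even a choice made with full knowledge of the problem.

Let $\beta=(K-1)/4$. Let $H_0$ be the $n\times n$ tridiagonal matrix with diagonal entries $(K+1)/2$ and off-diagonal entries $\beta$. Its eigenvalues $h_i$ are distinct and lie in $(1,K)$. Let $u_i$ be orthonormal eigenvectors. Before normalization, taking $B_0=H_0^{-1}$ amounts to minimizing $\frac12x^TH_0x$ with the identity as initial matrix.

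**THEOREM 2.5.** *Let $n\ge2$, $K\ge7$ and $B_0=H_0^{-1}$. Suppose that $|u_i^Tx_0|\ge\delta\|x_0\|>0$ for all $i$.*

(a) *If $K\ge10^4$, then for every sequence $\phi_k\in[0,1]$ the model iteration satisfies*
$$\|x_{n-1}\|\ge\frac\delta{Kn}\,e^{n/50}\,\|x_0\|.$$

(b) *For BFGS, $\ \|x_{n-1}\|\ge\delta K^{-4/3}(K^{1/3}/6)^{n-1}\|x_0\|$.*

*Proof. Step 1: a vector orthogonal to the steps.* Take $\|x_0\|=1$. The characteristic polynomial of $H_0$ is

$$\chi(h)=\beta^nU_n\Big(\frac{h-(K+1)/2}{2\beta}\Big),$$

where $U_n$ is the Chebyshev polynomial of the second kind. At its zeros $|U_n'|\ge n+1$, so $|\chi'(h_i)|\ge\beta^{n-1}(n+1)/2$. Define $d$ by

$$u_i^Td=\frac1{h_i\,\chi'(h_i)\,u_i^Tx_0}.$$

Then $\|d\|\le1/(\delta\beta^{n-1})$. The partial fraction expansion of $1/\chi$ gives

$$d^TH_0^jx_0=0\quad(1\le j\le n-1),\qquad d^T(z-B_0)^{-1}x_0=-\frac1{z\chi(1/z)}.$$

By Proposition 2.1(c), $d$ is orthogonal to $s_0,\dots,s_{n-2}$.

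Apply (2.6) repeatedly with $z=-1/\tau$, where $\tau>0$. This shows that $x_0,\dots,x_{n-1}$ are nonzero. Since $K^{-1}I\le B_k\le I$ for all $k$, it also gives

$$\|x_{n-1}\|\ge\frac{\delta\beta^{n-1}(1+\tau/K)}{|\chi(-\tau)|}\prod_{k=0}^{n-2}\frac1{F_k(-1/\tau)}.\tag{2.16}$$

Here $a_k$, $G_k$ and $F_k$ refer to step $k$, normalized to unit length. Sums and products below run over $0\le k\le n-2$.

*Step 2: two lower bounds.* Put $\Gamma=\log(\|x_{n-1}\|/\delta)$ and $t_k=\beta/|G_k(0)|$. Since $|G(0)|=s^Tp(B)B^{-1}s\le K$, we have $t_k\ge1/5$. Letting $\tau\to\infty$ in (2.16) gives

$$\Gamma\ge\sum\log t_k-\log K.\tag{2.17}$$

Next take $\tau=1$. We have $(I+B)^{-1}\le I-B/2$ and $s^Tp(B)Bs=\phi a+\psi\|Bs\|^2/a\ge a$. Hence

$$F(-1)=s^Tp(B)(I+B)^{-1}s\le1-a/2\le e^{-a/2}.$$

Define $\gamma>0$ by $\cosh\gamma=1+4/(K-1)$. Then $\gamma\le\sqrt{8/(K-1)}$ and $|\chi(-1)|\le\beta^n(n+1)e^{n\gamma}$. Since $\beta(n+1)\le Kn/2$,

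$$\Gamma\ge\tfrac12\sum a_k-n\gamma-\log(Kn/2).\tag{2.18}$$

*Step 3: the two bounds cannot both be small.* By (2.2), $s_+=(a-1,E^{-1}b)$. Also

$$\|\Pi B^{-1}s\|\le\Big\|B^{-1}-\frac{K+1}2I\Big\|\le2\beta.$$

So (2.4) at $z=0$ gives $\|E^{-1}b\|\le2t_k$ at step $k$. Therefore

$$a_{k+1}\ge\frac{(1-a_k)^2}{(1-a_k)^2+4t_k^2}.\tag{2.19}$$

We use the inequality

$$\frac1{1+4t^2}\ge\frac15-\frac8{25}\log t\qquad(t\ge1/5).\tag{2.20}$$

To verify it, regard both sides as functions of $\log t$. The right side is the tangent to the left side at $t=1$. The left side is convex for $t\ge1/2$ and concave for $t\le1/2$, and the inequality holds at $t=1/5$.

We deduce that

$$a_k+a_{k+1}\ge\frac15-\frac8{25}\log t_k.\tag{2.21}$$

If $a_k\le3/4$, apply (2.20) to $t_k/(1-a_k)$ and use $-\frac8{25}\log(1-a_k)\le a_k$. If $a_k>3/4$, note that the right side of (2.21) is less than $3/4$.

Summing (2.21) and using $a_{n-1}\le1$ gives

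$$2\sum a_k+\tfrac8{25}\sum\log t_k\ge\frac{n-6}5.$$

Now add $\frac8{25}$ times (2.17) to four times (2.18). Since $4\log2>6/5$,

$$4.32\,\Gamma\ge n\big(\tfrac15-4\gamma\big)-4.32\log(Kn).$$

For $K\ge10^4$ we have $4\gamma<0.1132$, and $0.0868/4.32>1/50$. This proves (a).

*Step 4: BFGS.* For $\phi=0$ we have $t_k=\beta a_k$, and always $1/K\le a_k\le1$. If $a_k\le1/2$, then (2.19) gives $1/a_{k+1}\le1+K^2a_k^2\le2K^2a_k^2$. If $a_k>1/2$, then $1/a_{k+1}\le K\le2K^2a_k^2$. Multiplying these inequalities gives

$$\prod a_k^3\ge K^{-1}(2K^2)^{-(n-1)}.$$

Part (b) follows from (2.17), because $\beta(2K^2)^{-1/3}\ge K^{1/3}/6$ for $K\ge7$. •

This growth occurs from most starting directions. For $n\ge3$, one coordinate of a uniformly distributed unit vector has density at most $\sqrt{n/2\pi}$. So the hypothesis on $x_0$ fails on at most a fraction $n^{3/2}\delta$ of the sphere. Taking $\delta=e^{-n/100}$ in (a) gives exponential growth, for all parameter sequences at once, outside an exponentially small set of directions.

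## 3. Local Convergence Theory.

We return to the nonlinear iteration (1.1)–(1.2). In this section $c,c_0,c_1,\eta$ denote positive constants independent of $n$. Let $(\hat x_{j+1},\hat B_{j+1})$ be the result of one model step from $(x_j,B_j)$ with parameter $\phi_j$. If an iterate equals $0$ the method has found the solution, so in the convergence proofs we assume that the iterates are nonzero.

**LEMMA 3.1.** *Assume A1–A3 and (1.4), and let $0<\mu'<1/K$. There are $\eta$ and $c$, depending only on $\mu',K,\Lambda,L$, with the following property. If $\sum_{j\le k}\|x_j\|\le\eta$, then for every $j\le k$ step $j$ is well defined, the spectra of $B_{j+1}$ and $\hat B_{j+1}$ lie in $[\mu',\Lambda+1]$, and*

$$\|x_{j+1}-\hat x_{j+1}\|\le c\|x_j\|^2,\qquad\|B_{j+1}-\hat B_{j+1}\|\le c\|x_j\|.\tag{3.1}$$

*Proof.* Suppose that $\mu'I\le B\le(\Lambda+1)I$ and that $x$ is small. Let $\hat s=-B^{-1}x$, so that $\|\hat s\|\ge\|x\|/(\Lambda+1)$. By A1–A3,

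$$\|s-\hat s\|+\|y-\hat s\|\le c\|x\|^2,\qquad\|\tilde B-B\|\le c\|x\|.$$

Formula (1.3) is unchanged when $s$ and $y$ are both divided by $\|\hat s\|$. After this division, $(s,y,\tilde B)$ is within $c\|x\|$ of $(v,v,B)$, where $v$ is a unit vector. In a fixed neighborhood of such a triple, the denominators in (1.3) are bounded away from zero. So $\Delta$ is Lipschitz there in the operator norm, uniformly in $n$ and $\phi$. This proves (3.1) for one step.

By Proposition 2.1(a) and induction, the spectra stay within $c\sum_{i\le j}\|x_i\|$ of $[1/K,\Lambda]$. It suffices to take $\eta$ small enough for the one-step estimate and such that $c\eta\le1/K-\mu'$. •

The next theorem uses the standard summation of Frobenius decreases, in the manner of Griewank and Toint [1982] and Jin and Mokhtari [2023]. We include it to show that our lower bounds have the correct order in $n$.

**THEOREM 3.2.** *Assume A1–A3 and (1.4). There is $c$, depending only on $K,\Lambda,L$, such that every method from the convex class converges q-superlinearly to $0$ whenever $\|x_0\|\le e^{-cn}$.*

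*Proof.* Take $\mu'=1/(2K)$ and let $\theta_j=\|x_{j+1}\|/\|x_j\|$. Suppose that $\sum_{j\le k}\|x_j\|\le\eta$. By Lemma 3.1,

$$\|B_{j+1}-I\|_F^2\le\|\hat B_{j+1}-I\|_F^2+cn\|x_j\|,\qquad\theta_j\le\frac{\|\hat x_{j+1}\|}{\|x_j\|}+c\|x_j\|.$$

Also $\|B_0-I\|_F^2\le n\Lambda^2$. Summing Proposition 2.1(b) therefore gives $\sum_{j\le k}\theta_j^2\le c_1n$. Since $\theta\le\frac12e^{\theta^2}$,

$$\|x_j\|\le2^{-j}e^{c_1n}\|x_0\|,\qquad j\le k+1.$$

If $2e^{c_1n}\|x_0\|\le\eta$, the supposition holds for every $k$ by induction. Then $\sum\theta_j^2<\infty$, so $\theta_j\to0$. •

**THEOREM 3.3.** *Assume A1–A3 and (1.4). Suppose either that $K<4$ and the method is any method from the convex class, or that $K<8$ and the method is DFP. There are $\epsilon,c>0$ and $\rho<1$, depending only on $K,\Lambda,L$, such that $\|x_0\|\le\epsilon$ implies*

$$\|x_k\|\le c\rho^k\|x_0\|\quad\text{for all }k.$$

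*Moreover, the convergence is q-superlinear.*

*Proof.* Take $\mu$ and $V$ from the appropriate case of Theorem 2.3, and let $\mu'$ be the midpoint of $(\mu,1/K)$. On the set $\mu'I\le B\le(\Lambda+1)I$, the map $B\mapsto W(B)$ is bounded and, by the resolvent identity, Lipschitz in the operator norm. Both bounds are independent of $n$.

Write $V_j=V(x_j,B_j)$. As long as $\sum_{i\le j}\|x_i\|\le\eta$, inequalities (2.8) and (3.1) give

$$V_{j+1}\le V_j-\frac{\|x_j\|^2}{60(\Lambda+1)^2}+c\|x_j\|^3,\qquad\tfrac12\|x_j\|^2\le V_j\le c\|x_j\|^2.$$

After decreasing $\eta$, we obtain $V_{j+1}\le\rho^2V_j$ for some $\rho<1$. Hence $\|x_{j+1}\|\le c\rho^{j+1}\|x_0\|$. With $\epsilon=\eta(1-\rho)/c$, the condition on the sum persists by induction.

Thus $x_k\to0$. Theorem 3.2, with the bounds $1/\mu'$ and $\Lambda+1$, applies to a tail of the sequence and gives the q-superlinear rate. •

We now turn the growth of the model iteration into a failure to converge to the solution.

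**THEOREM 3.4.** *Suppose either that the method uses a constant $\phi\in[0,1]$ and $K>K_\phi$, or that it is any method from the convex class and $K\ge10^4$. There are $c>0$ and $q>1$ such that, for every large $n$, there exist*

- *a problem on $\mathbb R^n$ satisfying A1–A3, with $f\in C^\infty$ and $\nabla^2f$ globally $L$-Lipschitz,*
- *a matrix $B_0$ with $K^{-1}I\le B_0\le I$, and*
- *a point $x_0$ with $\|x_0\|\le cq^{-n}$,*

*for which the method stops at a strict local minimizer other than $0$. Consequently $\epsilon_n(K)=e^{-\Theta(n)}$.*

*Proof.* Use Theorem 2.4, or Theorem 2.5(a) with $\delta=n^{-1/2}$. We obtain $c_0>0$, $q>1$ and, for each $n\ge2$, a matrix $B_0$ and a direction for $x_0$ such that the model iteration satisfies

$$\|x_{n-1}\|\ge c_0\,q^{2(n-1)}\|x_0\|\tag{3.2}$$

for every parameter sequence that the method can use.

Let $T>2$ be a constant to be chosen, and take $\|x_0\|=2Tq^{-(n-1)}/c_0$. This is less than $1$ for large $n$. Run the method on the quadratic model. Let $j\le n-1$ maximize $q^{-j}\|x_j\|$, and put $w=x_j$. Then

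$$\|w\|\ge T,\qquad\|x_i\|\le\|w\|/q\quad(i<j).$$

The closed ball about $w$ of radius $\varrho=\frac12(1-1/q)\|w\|$ therefore misses $\Omega$ and all the earlier iterates.

Fix a smooth function $\vartheta$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define

$$f(x)=\tfrac12\|x\|^2-\vartheta\big(\|x-w\|^2/\varrho^2\big)\,w^T(x-w).\tag{3.3}$$

Then $\nabla f(w)=0$ and $\nabla^2f(w)=I$. The third derivative of $f$ has norm at most $c\|w\|/\varrho^2\le c_1/T$, where $c_1$ depends only on $\vartheta$ and $q$. Choose $T\ge c_1/L$.

Take $C\equiv B_0$ and $y^\#=\nabla f(x_+)-\nabla f(x)-B_0s$. Assumptions A1–A3 hold because $f=\frac12\|x\|^2$ on $\Omega$. The data at $x_0,\dots,x_{j-1}$ are those of the model, so the method reaches $w$ and stops.

Hence $\epsilon_n(K)\le cq^{-n}$. Theorem 3.2 gives the matching lower bound on $\epsilon_n(K)$. •

## 4. Application to Nonlinear Least Squares.

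### 4.1. The Structured Secant Method.

Let $f=\frac12\|R\|^2$, let $J$ be the Jacobian of $R$, and take

$$C(x)=J(x)^TJ(x),\qquad y^\#=[J(x_+)-J(x)]^TR(x_+).$$

The vector $y$ in (1.1) is then the choice of Al-Baali and Fletcher [1985]. We start from the Gauss-Newton matrix, that is, from $A_0=0$.

The role of $K$ is played by the largest eigenvalue of $C(x_*)^{-1}\nabla^2f(x_*)$. The Gauss-Newton iteration has linearization $I-C(x_*)^{-1}\nabla^2f(x_*)$, so it loses local stability when this eigenvalue exceeds $2$.

### 4.2. Local Convergence Theory.

**THEOREM 4.1.** *Let $x_*$ be a local minimizer with positive definite Hessian. Suppose that $f\in C^2$ on a ball about $x_*$, and that on this ball $J$ and $\nabla^2f$ are Lipschitz continuous at $x_*$. Suppose also that*

$$\nabla^2f(x_*)\le K\,J(x_*)^TJ(x_*),$$

*where $K<4$, or $K<8$ if the method is DFP. Then any such method from the convex class, started with $A_0=0$, converges q-superlinearly to $x_*$ from every point of some ball about $x_*$.*

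*The radius of the latter ball depends only on $K$, the Lipschitz constants and their radius of validity, $\|J(x_*)\|$, and the extreme eigenvalues of $\nabla^2f(x_*)$. It does not depend on the numbers of variables and residuals.*

*Proof.* Lemma 4.1 of Martinez [1988] states that, under these hypotheses,

$$\|y^\#-S(x_*)s\|\le c\max\{\|x-x_*\|,\|x_+-x_*\|\}\,\|s\|$$

on the given ball. His constant depends only on the Lipschitz constants, the radius and $\|J(x_*)\|$. The same quantities bound the Lipschitz constant of $C=J^TJ$ at $x_*$. So A1–A3 hold after normalization.

For $x_0$ near $x_*$, the matrix $B_0=C(x_0)$ satisfies (1.4) with a suitable $\Lambda$ and with a value of $K$ that is still below $4$, or below $8$ for DFP. Theorem 3.3 applies. •

**THEOREM 4.2.** *Let the method and $K$ be as in Theorem 3.4. There are $c>0$ and $q>1$ such that, for every large $n$, there is a smooth residual $R:\mathbb R^n\to\mathbb R^{n+1}$ with the following properties. Assumptions A1–A3 hold, $J$ is $L$-Lipschitz on $\Omega$, and*

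$$K^{-1}I\le J(0)^TJ(0)\le I.$$

*From some $x_0$ with $\|x_0\|\le cq^{-n}$, the method with $A_0=0$ stops at a strict local minimizer other than $0$. The residual norm $\|R(0)\|$ is allowed to depend on $n$.*

*Proof.* Take $x_0$ from the proof of Theorem 3.4, and write $C_0$ for the matrix $B_0$ used there. Put $S_0=I-C_0$, so that $0\le S_0\le I$. For $\omega\ge1$ let

$$R(x)=\big(C_0^{1/2}x,\ r_\omega(x)\big),\qquad r_\omega(x)=\sqrt{\omega^2+x^TS_0x}.$$

Then $\frac12\|R(x)\|^2=\frac12(\omega^2+\|x\|^2)$, and

$$C(x)=C_0+\frac{S_0xx^TS_0}{r_\omega(x)^2},\qquad y^\#=S_0s+\Big(1-\frac{r_\omega(x_+)}{r_\omega(x)}\Big)S_0x.$$

On $\Omega$ we have $\|\nabla r_\omega\|\le1/\omega$ and $\|\nabla^2r_\omega\|\le1/\omega$. So A1–A3 and the Lipschitz condition on $J$ hold once $\omega\ge1/L$.

Near any model state with $x\ne0$, one step depends continuously on $(x,B,\phi,1/\omega)$, and at $1/\omega=0$ it is the model step. The parameter sequences $(\phi_0,\dots,\phi_{n-2})$ covered by (3.2) form a compact set. Hence, as $\omega\to\infty$, the iterates $x_0,\dots,x_{n-1}$ tend to the model iterates uniformly over these sequences. For all large $\omega$, they satisfy (3.2) with $c_0/2$ in place of $c_0$, and they have norm less than $\omega/2$.

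Fix such an $\omega$ and run the method. Choose $w$ and $f$ as in (3.3), using this run. Replace the last residual by

$$\sqrt{\omega^2+2f(x)-x^TC_0x}.$$

The radicand is at least $\omega^2-c\|w\|\varrho$, where $c=2\max|\vartheta|$. Taking $0\le\vartheta\le1$ makes it positive, so the new residual is smooth. It agrees with the old one on $\Omega$ and near the iterates that precede $w$. The new objective is $f+\omega^2/2$, so the method reaches the strict local minimizer $w$ and stops. •

## BIBLIOGRAPHY

AKAIKE, H. [1959]. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method, *Ann. Inst. Statist. Math.,* 11, pp. 1-16.

AL-BAALI, M. and R. FLETCHER [1985]. Variational methods for non-linear least-squares, *J. Oper. Res. Soc.,* 36, pp. 405-421.

BROYDEN, C.G., J.E. DENNIS Jr. and J.J. MORÉ [1973]. On the local and superlinear convergence of quasi-Newton methods, *J. Inst. Math. Appl.,* 12, pp. 223-245.

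DENNIS, J.E. Jr., H.J. MARTINEZ and R.A. TAPIA [1989]. Convergence theory for the structured BFGS secant method with an application to nonlinear least squares, *J. Optim. Theory Appl.,* 61, pp. 161-178.

DENNIS, J.E. Jr. and H.F. WALKER [1981]. Convergence theorems for least-change secant update methods, *SIAM J. Numer. Anal.,* 18, pp. 949-987.

ENGELS, J.R. and H.J. MARTINEZ [1991]. Local and superlinear convergence for partially known quasi-Newton methods, *SIAM J. Optim.,* 1, pp. 42-56.

FLETCHER, R. [1970]. A new approach to variable metric algorithms, *The Computer Journal,* 13, pp. 317-322.

GRIEWANK, A. [1987]. The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces, *SIAM J. Numer. Anal.,* 24, pp. 684-705.

GRIEWANK, A. and PH.L. TOINT [1982]. Local convergence analysis for partitioned quasi-Newton updates, *Numer. Math.,* 39, pp. 429-448.

JIN, Q., R. JIANG and A. MOKHTARI [2024]. Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search, *Advances in Neural Information Processing Systems,* 37, pp. 16810-16851.

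JIN, Q. and A. MOKHTARI [2023]. Non-asymptotic superlinear convergence of standard quasi-Newton methods, *Math. Programming,* 200, pp. 425-473.

MARTINEZ, H.J. [1988]. Local and superlinear convergence of structured secant methods from the convex class, Technical Report 88-01, Department of Mathematical Sciences, Rice University, Houston, Texas.

NESTEROV, Y. [2018]. *Lectures on Convex Optimization,* second edition, Springer, Cham.

POWELL, M.J.D. [1986]. How bad are the BFGS and DFP methods when the objective function is quadratic?, *Math. Programming,* 34, pp. 34-47.

RODOMANOV, A. and Y. NESTEROV [2021]. New results on superlinear convergence of classical quasi-Newton methods, *J. Optim. Theory Appl.,* 188, pp. 744-769.

RODOMANOV, A. and Y. NESTEROV [2022]. Rates of superlinear convergence for classical quasi-Newton methods, *Math. Programming,* 194, pp. 159-190.

YANG, S. and Y.-X. YUAN [2026]. The sharp worst-case asymptotic rate of the Barzilai-Borwein method in $\mathbb R^d$ and Hilbert spaces, arXiv:2608.07839.
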